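# Going Home Continuously: Optimal Stability of Adam, AdamW and HomeAdam

Claude

*Autonomous unpublished manuscript*

## Abstract

HomeAdam(W) is a variant of Adam(W) that takes a momentum SGD step whenever its second-order momentum falls below a threshold. Huang, Zhang and Chen (2026) state that its generalization error is $O(1/N)$ at learning rate $\eta=1/(\sqrt d\,T)$, where $N$ is the sample size, $T$ the number of iterations and $d$ the dimension. We show that this statement is false: the worst-case error is $\Theta(\sqrt{\min(T,N)}/N)$. We then repair and strengthen it. With a randomized or continuous switch, the $O(1/N)$ bound holds for nonconvex losses at the larger, dimension-free learning rate $1/T$. It also holds for unmodified Adam and AdamW.

Our main result reaches the learning rates $\eta\asymp1/\sqrt T$ at which these methods converge. For $\mu$-weakly convex losses with $\mu\eta T=O(1)$ and momentum $\beta_1=1-c\eta$, we prove that Adam(W), its square-root-free variant and continuous HomeAdam(W) are $O(\eta T/N)$-uniformly stable in every dimension. A single run therefore has generalization error $O(\sqrt T/N)$ and convergence rate $O(T^{-1/4})$. For $T\le N^2$, no algorithm with this convergence rate has a better order of uniform stability.

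## 1 Introduction

Adam (Kingma and Ba, 2015) and AdamW (Loshchilov and Hutter, 2019) are standard tools for training large models, but their generalization is much less well understood than that of SGD. Hardt et al. (2016) proved that SGD is $O(\eta T/N)$-uniformly stable on smooth convex Lipschitz losses, because each step is nonexpansive. Richards and Rabbat (2021) treated gradient descent on weakly convex losses. More recently, Lei et al. (2026) proved stability of SGD with momentum (SGDM) on convex losses, and Vary et al. (2026) studied multipass preconditioned SGD.

Adaptive methods are harder to analyze, since their preconditioner changes at every step and depends on the data. Nguyen et al. (2022) studied them without first-order momentum. Their bound is exponential in $T$ for fixed $\beta_2$, polynomial when $\eta_t$ and $1-\beta_{2,t}$ are both $O(1/t)$, and independent of $T$ under large weight decay.

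Another line of work moves Adam toward SGD, by switching (Keskar and Socher, 2017) or by clipping the stepsize (Luo et al., 2019). The closest work to ours is that of Huang, Zhang and Chen (2026), abbreviated HZC, who introduced HomeAdam(W). Their main theorem (Theorem 4.7 there) asserts an $O(1/N)$ generalization error. It leaves two problems. Its proof omits the case in which runs on neighboring datasets take different branches. It also uses $\eta=1/(\sqrt d\,T)$, whereas their convergence rate uses $\eta=1/\sqrt T$, so the two guarantees concern different runs.

**Table 1.** Generalization errors for smooth Lipschitz losses. The regular algorithms include Adam(W), Adam(W)-srf and continuous HomeAdam(W).

| Algorithm | Reference | Loss | Learning rate | Error |
|---|---|---|---|---|
| SGD | Hardt et al. | convex | $\le 2/L$ | $O(\eta T/N)$ |
| Adam, $\beta_1=0$ | Nguyen et al. | nonconvex | $O(1/t)$ | $e^{O(T)}/N$ |
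| HomeAdam(W) | HZC | nonconvex | $1/(\sqrt dT)$ | $O(1/N)$, claimed |
| HomeAdam(W) | Theorem 4.4 | nonconvex | $1/(\sqrt dT)$ | $\Theta(\sqrt{\min(T,N)}/N)$ |
| Regular | Theorem 4.6 | nonconvex | $\le 1/T$ | $O(1/N)$ |
| Regular, $\beta_1=1-c\eta$ | Theorem 4.8 | $\mu$-weakly convex, $\mu\eta T=O(1)$ | $\le c_1/\sqrt T$ | $O(\eta T/N)$ |

This paper makes four contributions.

1. We determine the worst-case generalization error of HomeAdam(W) under the hypotheses of HZC. For $T\ge N$ it is $\Theta(1/\sqrt N)$.
2. We give two repairs of the switch that attain $O(1/N)$ on the same loss class, for every threshold and with a learning rate larger by a factor $\sqrt d$.
3. We prove the SGD rate $O(\eta T/N)$ for adaptive methods up to $\eta\asymp1/\sqrt T$, on convex and weakly convex losses. We know of no earlier stability bound of this order for Adam, even for convex losses.
4. We show that the resulting trade-off between stability and convergence is optimal among all algorithms.

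### Notations

We write $[N]=\{1,\dots,N\}$, and $\|\cdot\|$ is the Euclidean norm. Products, quotients and powers of vectors act coordinatewise. The constant $C$ may change from line to line.

## 2 Preliminaries

### 2.1 Problem Setup

Let $f(\theta;z)\ge0$ be a loss with $\theta\in\mathbb R^d$, and let $S=(z_1,\dots,z_N)$ be an i.i.d. sample from $\mathcal D$. The population and empirical risks are
$$F(\theta)=\mathbb E_{z\sim\mathcal D}f(\theta;z),\qquad F_S(\theta)=\frac1N\sum_{i=1}^Nf(\theta;z_i).$$

### 2.2 Generalization Gap

The generalization error of a randomized algorithm $A$ is
$$\operatorname{gen}(A)=\big|\mathbb E[F(A(S))-F_S(A(S))]\big|.$$

### 2.3 Algorithmic Stability

**Definition 2.1.** Two datasets are *neighbors* if they differ in one entry. An algorithm $A$ is *$\epsilon$-uniformly stable* if $\mathbb E_A[f(A(S);z)-f(A(S');z)]\le\epsilon$ for all neighbors $S,S'$ and all $z$.

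**Lemma 2.2** (Bousquet and Elisseeff, 2002; Hardt et al., 2016). *An $\epsilon$-uniformly stable algorithm has generalization error at most $\epsilon$.*

## 3 Regular Adam(W) Algorithms

Fix $\theta_0$, $\beta_1,\beta_2\in(0,1)$, $\eta>0$ and $0\le\lambda<1/\eta$. As in the stability analysis of HZC, the indices $j_1,\dots,j_T$ are independent and uniform on $[N]$.

**Algorithm 1** (Adam(W) with stepsize function $R$). Set $m_0=v_0=0$. For $t=1,\dots,T$, compute
$$
\begin{aligned}
g_t&=\nabla f(\theta_{t-1};z_{j_t}),\\
m_t&=\beta_1m_{t-1}+(1-\beta_1)g_t,&\hat m_t&=m_t/(1-\beta_1^t),\\
v_t&=\beta_2v_{t-1}+(1-\beta_2)g_t^2,&\hat v_t&=v_t/(1-\beta_2^t),\\
\theta_t&=(1-\eta\lambda)\theta_{t-1}-\eta R_t\hat m_t,&R_t&=R(\hat v_t).
\end{aligned}
$$

Adam(W) uses $R(v)=1/(\sqrt v+\varepsilon)$, and the square-root-free Adam(W)-srf uses $R(v)=1/(v+\varepsilon)$. HomeAdam(W) uses
$$R^\tau(v)=\begin{cases}1/(v+\varepsilon)&\text{if }\min_jv_j\ge\tau,\\(1,\dots,1)&\text{otherwise.}\end{cases}$$
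Its element-wise variant tests each coordinate separately. We consider two repairs, each of which applies to both variants.

- **Randomized HomeAdam(W)** uses $R^{\tau_t}$ at step $t$, with independent thresholds $\tau_t$ uniform on $[\tau,2\tau]$.
- **Continuous HomeAdam(W)** uses the average $R(v)=\frac1\tau\int_\tau^{2\tau}R^s(v)\,ds$. This interpolates linearly between the two branches.

If all gradients have norm at most $G$, then $\|\hat m_t\|\le G$ and $\hat v_t\in\mathcal V:=\{v\ge0:\|v\|_1\le G^2\}$.

**Definition 3.1.** A function $R:\mathcal V\to[r_-,r_+]^d$, with $r_->0$, is *regular* if
$$\|R(v)-R(v')\|\le\kappa\|\sqrt v-\sqrt{v'}\|\qquad(v,v'\in\mathcal V).$$
A random function with this range is *regular in mean* if the inequality holds in expectation. Algorithm 1 then uses an independent copy at each step.

**Lemma 3.2.** *For $\varepsilon>0$, Adam(W) and Adam(W)-srf are regular. For $\tau>0$ and $\varepsilon\ge0$, continuous HomeAdam(W) is regular and randomized HomeAdam(W) is regular in mean. In each case $r_-,r_+,\kappa$ depend only on $G,\varepsilon,\tau$.*

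## 4 Generalization Analysis

The proofs for this section are in Appendices A–D. We use the following conditions.

**Assumption 4.1.** Each $f(\cdot;z)$ is $G$-Lipschitz and has an $L$-Lipschitz gradient.

**Assumption 4.2.** Each $f(\cdot;z)+\frac\mu2\|\cdot\|^2$ is convex, where $0\le\mu\le L$.

**Assumption 4.3.** For every $S$, $F_S(\theta_0)-\inf F_S\le\Delta$.

Assumption 4.1 describes the loss class of HZC, since their variance condition follows with $\sigma=G$. Assumption 4.2 always holds with $\mu=L$, and $\mu=0$ is the convex case. Assumption 4.3 holds if $f(\theta_0;z)\le\Delta$ for all $z$. We assume neither a bounded domain nor the existence of a minimizer.

### 4.1 Generalization Error of HomeAdam(W)

**Theorem 4.4.** *Run HomeAdam(W) with $\tau\ge1$ and $\eta=1/(\sqrt d\,T)$, and put $n=\min(T,N)$.*

*(a) Under Assumption 4.1, $\operatorname{gen}(\theta_T)\le CG^2\sqrt n/N$ for an absolute constant $C$.*

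*(b) Fix any $\tau\ge1$, $\varepsilon\ge0$, $\beta_1,\beta_2\in(0,1)$ and $\lambda\in[0,1]$. There are $G,L,c',n_0>0$ with the following property. Whenever $n\ge n_0$, some distribution and some nonnegative convex loss on $\mathbb R^4$ satisfy Assumption 4.1 and, with $\theta_0=0$,*
$$\mathbb E[F(\theta_T)-F_S(\theta_T)]\ge c'\sqrt n/N.$$

*Both parts also hold for the element-wise variant, provided that $\tau+\varepsilon>1$ in (b).*

**Remark 4.5.** The loss in (b) depends on $N$ and $T$, but $G$ and $L$ do not. Part (b) therefore refutes the $O(1/N)$ theorem of HZC and its element-wise version. The cause is the discontinuity of $R^\tau$. Shin and Park (2026) found a related loss of a factor $\sqrt N$ for full-batch gradient descent with rounding.

### 4.2 Generalization Errors of Regular Algorithms

Let $\theta_t,\theta_t'$ be the iterates on neighboring datasets, with shared randomness.

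**Theorem 4.6.** *Suppose that Assumption 4.1 holds and $R$ is regular in mean. Put $A=r_++\kappa G/(1-\sqrt{\beta_2})$. For every $\beta_1\in(0,1)$,*
$$\max_{t\le T}\mathbb E\|\theta_t-\theta_t'\|\le\frac{2AG\eta}N\sum_{l=0}^{T-1}\big(1+\eta(AL-\lambda)\big)^l.$$
*In particular, $\eta\le1/T$ gives $\operatorname{gen}(\theta_T)\le2AG^2e^{AL}/N$. If $\lambda>AL$, then $\operatorname{gen}(\theta_T)\le 2AG^2/((\lambda-AL)N)$ for all $T$ and all $\eta<1/\lambda$.*

**Remark 4.7.** This recovers the conclusion sought by HZC without the factor $1/\sqrt d$ in the learning rate and without the restriction $\tau\ge1$. Removing that restriction matters: since $\|\hat v_t\|_1\le G^2$, the test $\min_j(\hat v_t)_j\ge\tau$ never succeeds when $d>G^2/\tau$. The proof is a recursion of the kind used by Hardt et al., Nguyen et al. and HZC.

At $\eta\asymp1/\sqrt T$ and small weight decay, Theorem 4.6 gives only $e^{O(\sqrt T)}/N$. Our main theorem removes this exponential growth.

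**Theorem 4.8.** *Suppose that Assumptions 4.1–4.3 hold and $R$ is regular. Fix $\beta_2\in(0,1)$ and $K>0$. There is $c_0\ge1$ such that, for every $c\ge c_0$, there are $c_1,C>0$ with the following property. If*
$$\beta_1=1-c\eta,\qquad\eta\le\frac{c_1}{\sqrt T},\qquad\lambda\eta T\le c_1,\qquad\lambda\|\theta_0\|^2\le K,\tag{1}$$
*and $\mu\eta T\le K$, then*
$$\max_{t\le T}\mathbb E\|\theta_t-\theta_t'\|\le\frac{C\eta T}N.$$
*Hence every iterate is $CG\eta T/N$-uniformly stable and has generalization error at most $CG\eta T/N$. The constant $c_0$ depends only on $G,L,r_\pm,\kappa,\beta_2$. The constants $c_1,C$ depend only on these and on $c,\Delta,K$.*

**Remark 4.9.** The choice $\beta_1=1-c\eta$ with fixed $\beta_2$ is the one in the convergence analysis of HZC. With fixed $\beta_2$, the preconditioner $R_t$ can move by a constant amount at every step, so there is no evident norm in which the update is nonexpansive. We construct a deterministic, slowly varying metric from a noiseless reference run. We then show that time averages of $R_t$ stay close to this metric, and compare the two runs in it.

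## 5 Convergence Analysis

The proofs for this section are in Appendix E.

### 5.1 Convergence of Regular Algorithms

**Theorem 5.1.** *Suppose that Assumptions 4.1 and 4.3 hold, $R$ is regular, and (1) holds with $c,c_1$ as in Theorem 4.8. Then*
$$\frac1T\sum_{t=0}^{T-1}\mathbb E\|\nabla F_S(\theta_t)\|^2\le\frac C{\eta T}.$$

This rate is known for Adam-type methods (Guo et al., 2021). We include it to verify that it holds for the same run as Theorem 4.8.

### 5.2 Optimality of the Trade-off

**Theorem 5.2.** *Let $0<\delta\le1/16$ and $d=\min(N,\lfloor(16\delta)^{-2}\rfloor)$. There is a nonnegative convex loss on $\mathbb R^d$, with $G=L=1$ and $f(0;z)\le1/2$, for which the following holds. If an $\epsilon$-uniformly stable algorithm satisfies $\mathbb E\|\nabla F_S(A(S))\|\le\delta$ for every $S$, then $\epsilon\ge d/N$.*

**Remark 5.3.** Take $\eta=c_1/\sqrt T$ and $\mu=O(1/\sqrt T)$, and output a uniformly random iterate. Theorems 4.8 and 5.1 give gradient norm $O(T^{-1/4})$ and generalization error $O(\sqrt T/N)$. Both tend to zero when $T\to\infty$ with $T=o(N^2)$.

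Theorem 5.2, applied with $\delta\asymp(\eta T)^{-1/2}$, shows that the stability bound $O(\eta T/N)$ is optimal for this convergence guarantee whenever $\eta T$ lies between a large constant and $N$. It is a gradient-norm analogue of the trade-off of Chen et al. (2018).

## 6 Conclusion

The hard switch of HomeAdam(W) can cost a factor $\sqrt N$ in generalization error. Regular stepsize functions avoid this loss. On convex and weakly convex problems, they attain the optimal trade-off between uniform stability and convergence.

For general nonconvex losses with $\mu\asymp L$, our $O(1/N)$ bounds still need $\eta T=O(1)$ or large weight decay. Theorem 4.8 does not cover $\beta_1$ fixed as $T\to\infty$. Its constants are independent of $d,N,T$, but our proof makes them iterated exponentials of the other parameters, including $1/\varepsilon$ or $1/\tau$.

## Appendix A. Basic Estimates

Write $\beta=\beta_1$, $\alpha=1-\beta$, $\alpha_t=\alpha/(1-\beta^t)$ and $b=\sqrt{\beta_2}$. For a sequence $x=(x_t)_{t\ge1}$, define
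$$\bar x_t=\alpha\sum_{k\le t}\beta^{t-k}x_k,\qquad\hat x_t=\frac{\bar x_t}{1-\beta^t},$$
$$\mathsf Bx_t=\sum_{k\le t}b^{t-k}\|x_k\|,\qquad\mathsf Mx_t=\max_{1\le l\le t}\frac1l\sum_{k=t-l+1}^t\|x_k\|.$$
All four vanish at $t=0$. Thus $m=\bar g$ and $\hat m=\hat g$. The symbols $\hat m$ and $\hat v$ always have their meaning from Algorithm 1.

Since $1-\beta^t\ge\alpha t\beta^{t-1}$ and $\hat x_t=(1-\alpha_t)\hat x_{t-1}+\alpha_tx_t$, we have
$$\alpha\le\alpha_t\le\alpha+\frac1t,\qquad\|\hat x_t-x_t\|\le\sum_{k<t}\beta^{t-k}\|x_{k+1}-x_k\|.\tag{2}$$
We also have
$$\|x_t\|,\ \|\bar x_t\|,\ \|\hat x_t\|\le\mathsf Mx_t,\qquad\mathsf Mx_{t-1}\le2\mathsf Mx_t,\qquad\mathsf M(\mathsf Bx)_t\le\frac{\mathsf Mx_t}{(1-b)^2}.\tag{3}$$
The first bounds hold because an average with nondecreasing weights is a mixture of uniform averages over windows ending at $t$. The others hold because an average over a window ending at $t-j$ is at most $(1+j)\mathsf Mx_t$.

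The discrete maximal theorem of Hardy and Littlewood (1930) states that $\sum_{t\le n}(\mathsf Mx_t)^2\le4\sum_{t\le n}\|x_t\|^2$. Applying it to $\sqrt{w_t}\,x_t$ gives, for nonincreasing $w_t\ge0$,
$$\sum_{t\le n}w_t(\mathsf Mx_t)^2\le4\sum_{t\le n}w_t\|x_t\|^2.\tag{4}$$

Let $X_t$ be martingale differences with predictable bounds $|X_t|\le k_t$, and let $\vartheta,x>0$. Hoeffding's lemma and Ville's inequality give, with probability at least $1-e^{-x}$,
$$\max_{n\le T}\sum_{t\le n}X_t\le\frac\vartheta2\sum_{t\le T}k_t^2+\frac x\vartheta.\tag{5}$$

Finally, $\hat v_t=\sum_{k\le t}w_{t,k}g_k^2$, where the weights $w_{t,k}=(1-\beta_2)\beta_2^{t-k}/(1-\beta_2^t)\le\beta_2^{t-k}$ sum to one. The reverse triangle inequality in each coordinate gives $\|\sqrt{\hat v_t}-\sqrt{\hat v_t'}\|^2\le\sum_kw_{t,k}\|g_k-g_k'\|^2$. Hence any two gradient sequences satisfy
$$\|R_t-R_t'\|\le\kappa\,\mathsf B(g-g')_t.\tag{6}$$
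If $R$ is only regular in mean, (6) holds in expectation over the copy used at step $t$.

**Proof of Lemma 3.2.** For Adam(W) and Adam(W)-srf, differentiating in $\sqrt{v_j}$ gives $\kappa=\varepsilon^{-2}$ and $\kappa=\varepsilon^{-3/2}$, respectively. The bounds $r_\pm$ follow from $0\le v_j\le G^2$.

For HomeAdam(W), take $r_-=\min(1,1/(G^2+\varepsilon))$ and $r_+=\max(1,1/(\tau+\varepsilon))$. Let $s$ be uniform on $[\tau,2\tau]$. Coordinates in which $v,v'$ take the same branch contribute at most $r_+^2\|v-v'\|_1$ to $\|R^s(v)-R^s(v')\|_1$.

For the global test, the branches differ with probability at most $\|v-v'\|_\infty/\tau$. The cost is then at most $dr_+$, and this can happen only if $d\le G^2/\tau$. For the element-wise test, coordinate $j$ differs with probability at most $|v_j-v_j'|/\tau$. The cost is at most $r_+$, and this can happen only if $1\le G^2/\tau$. In both cases,
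$$\mathbb E\|R^s(v)-R^s(v')\|\le(r_+^2+r_+G^2/\tau^2)\|v-v'\|_1.$$
Cauchy–Schwarz gives $\|v-v'\|_1\le2G\|\sqrt v-\sqrt{v'}\|$, which proves the randomized case. Jensen's inequality gives the continuous case. ∎

## Appendix B. Generalization Analysis of HomeAdam(W)

Let $I=\{j_1,\dots,j_T\}$, so that $|I|\le n$. Given the indices, the examples outside $I$ are independent of $\theta_T$. Therefore
$$\mathbb E[F(\theta_T)-F_S(\theta_T)]=\frac1N\mathbb E\sum_{i\in I}\big(F(\theta_T)-f(\theta_T;z_i)\big).\tag{7}$$

**Proof of Theorem 4.4(a).** All stepsizes are at most one, so $\theta_T$ lies within $r=G/\sqrt d$ of $\theta^\circ=(1-\eta\lambda)^T\theta_0$. Given the indices, the centered process $Z_\theta=\sum_{i\in I}(F(\theta)-f(\theta;z_i))$ has sub-Gaussian increments with parameter $G\sqrt n\|\theta-\theta'\|$. The ball has a $u$-net of size $(3r/u)^d$ for $u\le r$. Dudley's entropy bound gives
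$$\mathbb E\sup_{\|\theta-\theta^\circ\|\le r}|Z_\theta-Z_{\theta^\circ}|\le CG\sqrt n\int_0^r\sqrt{d\log(3r/u)}\,du\le CG^2\sqrt n.$$
Now use (7) and $\mathbb EZ_{\theta^\circ}=0$. ∎

**Proof of Theorem 4.4(b).** Here $d=4$ and $\eta=1/(2T)$. The positive constants $C,c'$ depend only on the fixed parameters.

*Step 1: the loss.* Let $\xi,\xi'$ be independent uniform signs. Put $s=\max(\xi,\xi')$ and $z=(\xi,s)$, so that $\mathbb E[s-\frac12\mid\xi]=\xi/2$. Define
$$a(z)=\sqrt\tau\,(2\xi,3\xi,2s,s),\qquad a_*=\mathbb Ea(z)=\sqrt\tau\,(0,0,1,\tfrac12).$$
The vector $R^{(1)}=1/(a(z)^2+\varepsilon)$ does not depend on $z$. Let $R^{(0)}=(1,1,1,1)$ for the global test, and $R^{(0)}=(R^{(1)}_1,R^{(1)}_2,R^{(1)}_3,1)$ for the element-wise test. Since $R_1^{(1)}\ne R_2^{(1)}$, we can choose $\ell=(\ell_1,\ell_2,0,0)$ with
$$\langle\ell,R^{(0)}a(z)\rangle=\langle\ell,R^{(1)}a(z)\rangle=\xi.\tag{8}$$

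Let $H_Q$ be the Huber function, equal to $x^2/2$ for $|x|\le Q$ and to $Q|x|-Q^2/2$ otherwise. Set $G=\sqrt{18\tau}+1$, $L=18\tau+1$ and $Q=G^2+G\|\ell\|+G+1$. For small $\epsilon>0$, define
$$f(\theta;z)=H_1\big(\langle a(z),\theta\rangle+Q+1\big)+\epsilon H_Q\big(\langle\ell,\theta\rangle+\epsilon s(\theta)_4+\sqrt\epsilon\big).$$
This loss is nonnegative and convex, and it satisfies Assumption 4.1 for all small $\epsilon$. The iterates satisfy $\|\theta_t\|\le G/2$. On that ball, the first Huber function is in its linear range and the second is in its quadratic range.

*Step 2: the branches.* Fix $N,T$ and let $\epsilon\to0$. Write $a_t=a(z_{j_t})$ and $x_t=\xi_{j_t}$. Then $g_t=a_t+O(\epsilon)$, and
$$(g_t)_4=s_{j_t}\Big(\sqrt\tau+\epsilon^2\big(\langle\ell,\theta_{t-1}\rangle+\sqrt\epsilon+O(\epsilon)\big)\Big).$$
The first three coordinates of $\hat v_t$ exceed $\tau$. Thus $R_t=R^{(B_t)}+O(\epsilon)$, where $B_t=\mathbf 1\{(\hat v_t)_4\ge\tau\}$. Define
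$$Y_t=\sum_{l\le t}(1-\eta\lambda)^{t-l}\hat x_l,\qquad X_t=\sum_{k\le t}w_{t,k}Y_{k-1}.$$
By (8), $\langle\ell,\theta_t\rangle=-\eta Y_t+O(\epsilon)$, whichever branches were taken. Hence
$$(\hat v_t)_4-\tau=2\sqrt\tau\,\epsilon^2\big(-\eta X_t+\sqrt\epsilon+O(\epsilon)\big).$$
The variables $X_t$ take finitely many values and do not depend on $\epsilon$. So $B_t=\mathbf 1\{X_t\le0\}$ for all small $\epsilon$.

Put $U=\sum_{i\in I}(a(z_i)-a_*)$ and $\gamma_t=(1-\eta\lambda)^{T-t}\in[\frac12,1]$. By (7), $N$ times the expected gap converges to
$$\eta\sum_t\gamma_t\,\mathbb E\langle U,R^{(B_t)}a_*\rangle+\mathbb E\langle U,\mathcal E\rangle,\qquad\mathcal E=\eta\sum_t\gamma_tR^{(B_t)}(\hat a_t-a_*).\tag{9}$$

*Step 3: the weights.* Let $t\ge2$. For $k\le r$, the coefficient of $x_k$ in $Y_r$ lies in $[\alpha/2,1/\alpha]$. Since $w_{t,t}\ge1-\beta_2$, its coefficient in $X_t$ lies in $[(1-\beta_2)\alpha/2,1/\alpha]$ for every $k<t$.

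Given the indices, we can therefore write $X_t=\sum_iW_i\xi_i$, where $W_i$ is within constant factors of the number of draws of $i$ before time $t$. Put $m=t-1$ and $n_t=\min(m,N)$. These counts are integers with sum $m$, and each is binomial with parameters $(m,1/N)$. Thus $\|W\|^2\ge c'm^2/n_t$ and $\mathbb E\|W\|_4^4\le Cm^4/n_t^3$. With $\varrho_t=\|W\|_4^2/\|W\|^2$, this gives
$$\|W\|\ge c'\sqrt{n_t},\qquad\mathbb E\varrho_t\le C/\sqrt{n_t}.\tag{10}$$

*Step 4: the main term.* Direct calculation gives $\langle a(z)-a_*,(R^{(0)}-R^{(1)})a_*\rangle=c_*(s-\frac12)$, where
$$c_*=\tau\big[2(R^{(0)}-R^{(1)})_3+\tfrac12(R^{(0)}-R^{(1)})_4\big]>0.$$
For the element-wise test, positivity uses $\tau+\varepsilon>1$.

Given the indices, let $p_i=\mathbb E[\mathbf 1\{X_t>0\}\xi_i]$. Monotonicity gives $p_i\ge0$, and Bessel's inequality gives $\|p\|\le1$. Since $\mathbb EU=0$,
$$\mathbb E\langle U,R^{(B_t)}a_*\rangle=\tfrac12c_*\,\mathbb E\|p\|_1.$$
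The inequalities of Khintchine and Hölder give
$$\frac{\|W\|}{\sqrt8}\le\mathbb E_\xi(X_t)_+=\langle W,p\rangle\le\|W\|_4\,\|p\|_1^{1/2}\|p\|^{1/2}.$$
So $\|p\|_1\ge1/(8\varrho_t)$. By Jensen's inequality and (10), $\mathbb E\|p\|_1\ge c'\sqrt{n_t}$. The first term of (9) is therefore at least $c'\sqrt n$.

*Step 5: the remainder.* We have $|Y_t-Y_{t-1}|\le2$, and hence $|X_t-Y_{t-1}|\le2\sum_k(t-k)\beta_2^{t-k}\le C$. Thus $|X_t-X_{t-1}|\le C$, and a change of branch at time $t$ forces $|X_t|\le C$.

By the Berry–Esseen theorem, the conditional distribution function of $X_t/\|W\|$ is within $\|W\|_3^3/\|W\|^3\le\varrho_t$ of the standard normal one. By (10), a change at time $t$ has probability at most $C/\sqrt{n_t}$. The number $J\le T$ of changes therefore satisfies $\mathbb E(J/T)^2\le C/\sqrt n$.

With $\tilde a_t=a_t-a_*$ and $y=\overline{\tilde a}$, we have
$$\hat a_t-a_*=\tilde a_t-\frac\beta\alpha(y_t-y_{t-1})+O(\beta^t).$$
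Summation by parts gives
$$\mathcal E=\eta\sum_t\gamma_tR^{(B_t)}\tilde a_t+O\big((1+J)/T\big).$$
Given $S$, the branch $B_t$ is determined before $j_t$ is drawn. Split $\tilde a_t=(a_t-a_S)+(a_S-a_*)$, where $a_S$ is the sample mean of $a$. The first part yields a martingale with second moment $O(1/T)$. The second part contributes second moment $O(1/N)$.

Thus $\mathbb E\|\mathcal E\|^2\le C/\sqrt n$. Since $\mathbb E\|U\|^2\le Cn$, expression (9) is at least $c'\sqrt n-Cn^{1/4}$. Take $n\ge n_0$, and then take $\epsilon$ small enough. ∎

## Appendix C. Generalization Analysis of Regular Algorithms on Nonconvex Losses

**Proof of Theorem 4.6.** Put $e_t=\theta_t-\theta_t'$ and $\delta_t=g_t-g_t'$. The differing example is drawn with probability $1/N$, so $\mathbb E\|\delta_t\|\le L\,\mathbb E\|e_{t-1}\|+2G/N$. Also,
$$R_t\hat m_t-R_t'\hat m_t'=R_t\hat\delta_t+(R_t-R_t')\hat m_t'.$$
By (6),
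$$\mathbb E\|e_t\|\le(1-\eta\lambda)\mathbb E\|e_{t-1}\|+\eta A\Big(L\max_{k<t}\mathbb E\|e_k\|+\frac{2G}N\Big).$$
The sequence defined by $y_0=0$ and $y_t=(1+\eta(AL-\lambda))y_{t-1}+2\eta AG/N$ is nondecreasing. Induction gives $\mathbb E\|e_t\|\le y_t$, which is the stated bound. The Lipschitz property and Lemma 2.2 give the two consequences. ∎

## Appendix D. Generalization Analysis of Regular Algorithms at Large Learning Rates

We prove Theorem 4.8. If $\eta T<1$, it follows from Theorem 4.6. So assume $\eta T\ge1$. Then $\alpha=c\eta$, $\ \eta,\lambda\le c_1$ and $1/\alpha\le T$.

Constants $C$ may depend on $G,L,r_\pm,\kappa,\beta_2,c,\Delta,K$. They never depend on $c_1$, which is chosen last and is at most $1/(2c)$. Put
$$\|x\|_\eta^2=\eta\sum_{t\le T}\|x_t\|^2,\qquad\omega_t=\sqrt{T/t},$$
so that $\sum_{t\le T}\omega_t\le2T$. Fix neighbors $S,S'$ that differ at entry $i$. Let $\mathbb P_k$ and $\mathbb E_k$ refer to the law of the indices conditioned on $j_k=i$.

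Let $D=\nabla f(x;z)-\nabla f(x';z)$ and $e=x-x'$. Co-coercivity of the convex, $2L$-smooth function $f+\frac\mu2\|\cdot\|^2$ gives $\|D+\mu e\|^2\le2L\langle D+\mu e,e\rangle$. Consequently,
$$\langle D,e\rangle\ge\frac{\|D\|^2}{4L}-\frac32\mu\|e\|^2.\tag{11}$$

### D.1 Descent and Noise

The two lemmas of this subsection do not use Assumption 4.2.

**Lemma D.1.** *Let $x_0=\theta_0$ and $x_t=(1-\eta\lambda)x_{t-1}-\eta R_t\hat g_t$, with arbitrary $R_t\in[r_-,r_+]^d$. Suppose that $g_t=h_t+\nu_t$, where $h_t=\nabla F_S(x_{t-1})$. Put $s_t=(x_t-x_{t-1})/\eta$ and $\ell_t=\lambda x_{t-1}$. Then*
$$\|s\|_\eta+\|h\|_\eta+\|\hat g\|_\eta+\sqrt{\eta T}\max_t\|\ell_t\|\le C(1+\|\hat\nu\|_\eta).$$

*Proof.* By (2) and Young's convolution inequality,
$$\|\hat g-h\|_\eta\le\|\hat\nu\|_\eta+(L/c)\|s\|_\eta.$$
Since $\|x_t\|\le\|\theta_0\|+\sqrt{\eta T}\|s\|_\eta$, condition (1) gives
$$\|\ell\|_\eta\le\sqrt{\eta T}\max_t\|\ell_t\|\le\sqrt K+c_1\|s\|_\eta.$$
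Sum the inequalities $F_S(x_t)-F_S(x_{t-1})\le\eta\langle h_t,s_t\rangle+\frac12L\eta^2\|s_t\|^2$, and use $\hat g_t=-(s_t+\ell_t)/R_t$. This yields
$$\Big(\frac1{r_+}-\frac{L\eta}2-\frac Lc-\frac{c_1}{r_-}\Big)\|s\|_\eta^2\le\Delta+\Big(\frac{\sqrt K}{r_-}+\|\hat\nu\|_\eta\Big)\|s\|_\eta.$$
For large $c_0$ and small $c_1$, the coefficient on the left is at least $1/(2r_+)$. This bounds $s$, and then $\ell$, $\hat g$ and $h$ in turn. ∎

**Lemma D.2.** *In Algorithm 1, let $\nu_t=g_t-\nabla F_S(\theta_{t-1})$. Then $\mathbb E\|\hat\nu\|_\eta^2\le C$. For a suitable $C$, the event $\mathcal G=\{\|\hat\nu\|_\eta\le C\}$ satisfies $\mathbb P_k(\mathcal G)\ge1-1/T$ for every $k$.*

*Proof.* Times $t\le1/\alpha$ contribute at most $4G^2/c$ to $\|\hat\nu\|_\eta^2$. At later times, $\|\hat\nu_t\|\le2\|\bar\nu_t\|$. So it suffices to bound $\bar\nu$.

Under the unconditioned law, put $\nu^\circ=\nu$. Under $\mathbb P_k$, put $\nu^\circ_t=\nu_t\mathbf 1\{t\ne k\}$. In both cases $\nu^\circ$ is a martingale difference sequence, and $W=\overline{\nu^\circ}$ satisfies $\|W-\bar\nu\|_\eta\le2G$. Squaring $W_t=\beta W_{t-1}+\alpha\nu_t^\circ$ and summing gives
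$$\alpha\sum_t\|W_t\|^2\le2\alpha\beta\sum_t\langle W_{t-1},\nu_t^\circ\rangle+4G^2\alpha^2T.$$
Taking expectations proves the first claim. For the second, apply (5) with $\vartheta=1/(16G^2\alpha)$ and $x=\log T$. With probability at least $1-1/T$,
$$c\|W\|_\eta^2=\alpha\sum_t\|W_t\|^2\le8G^2\alpha^2T+32G^2\alpha\log T\le C.\qquad∎$$

### D.2 A Slowly Varying Reference Metric

We define deterministic sequences $u_t$ and $P_t$ recursively, starting from $u_0=\theta_0$. Put
$$h_t=\nabla F_S(u_{t-1}),\qquad g_t^*=\nabla f(u_{t-1};z_{j_t}).$$
Let $R_t^*$ be the stepsize that Algorithm 1 would compute from $g_1^*,\dots,g_t^*$. Set
$$P_t=\mathbb ER_t^*,\qquad u_t=(1-\eta\lambda)u_{t-1}-\eta P_t\hat h_t,$$
where the expectation is over unconditioned indices. Also set $P_0=P_1$.

**Lemma D.3.** *We have $\sum_{t\le T}t\|P_t-P_{t-1}\|^2\le C$. Moreover, the sequence*
$$\pi_t=r_+\beta^t+\min(t,1/\alpha)\|P_t-P_{t-1}\|$$
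*satisfies $\max_t\pi_t+\|\pi\|_\eta\le C$.*

*Proof.* We adapt the potential $t\|\nabla F\|^2$ known for gradient descent (see Diakonikolas and Wang, 2022). Define $s_t,\ell_t$ for the path $u$ as in Lemma D.1. That lemma, with $\nu=0$, gives
$$\|s\|_\eta+\|h\|_\eta+\sqrt{\eta T}\max_t\|\ell_t\|\le C.\tag{12}$$
In particular, $\|s_t\|\le r_+G+\|\ell_t\|\le C$. Put
$$\phi_t^2=\frac1N\sum_{j=1}^N\|\nabla f(u_t;z_j)-\nabla f(u_{t-1};z_j)\|^2,$$
so that $\|h_{t+1}-h_t\|\le\phi_t\le L\eta\|s_t\|$.

To compare $P_{t+1}$ with $P_t$, relabel the indices in $R^*_{t+1}$ as $j_0,\dots,j_t$. This preserves its law. Deleting the oldest gradient and renormalizing the weights changes the second moment by at most $2G^2\beta_2^t$ in $\ell_1$, and hence changes its square root by at most $2Gb^t$. The remaining gradients are $\nabla f(u_k;z_{j_k})$ for $1\le k\le t$. Comparing them with $g_k^*$ by (6) gives
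$$\|P_{t+1}-P_t\|\le2\kappa Gb^t+\kappa\mathsf B\phi_t.\tag{13}$$
Thus $\pi_t\le C(\beta^t+tb^t+\mathsf Bs_{t-1})$, and the claims about $\pi$ follow from (12).

Let $o_t=t+1/\alpha\le2T$. For $n<T$, put $\Phi_n=\sum_{t\le n}o_t\phi_t^2$ and $X_n=\eta o_n\|h_{n+1}\|^2$. Since $o_t\le o_k(1+\alpha(t-k))$ for $k\le t$, Young's convolution inequality and (2) give
$$\sum_{t\le n}o_t(\mathsf B\phi_t)^2\le C\Phi_n,\qquad\sum_{t\le n}o_t\|\hat h_t-h_t\|^2\le\frac4{\alpha^2}\Phi_n.\tag{14}$$
Average (11) over $S$, multiply by $o_t$ and sum. Using $\mu\eta T\le K$ and (12), we obtain
$$\frac{\Phi_n}{4L}\le C+\eta\sum_{t\le n}o_t\langle h_{t+1}-h_t,s_t\rangle.$$
We substitute $s_t=-P_th_t-P_t(\hat h_t-h_t)-\ell_t$ and bound the three contributions.

(i) Write $\|x\|_P^2=\langle x,Px\rangle$. We have
$$-2\langle h_{t+1}-h_t,P_th_t\rangle=\|h_t\|_{P_t}^2-\|h_{t+1}\|_{P_t}^2+\|h_{t+1}-h_t\|_{P_t}^2.$$
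By summation by parts, $\eta o_1\le2$ and (12), the first contribution is at most
$$C-\frac{r_-}2X_n+\frac{\eta r_+}2\Phi_n+\frac12\sum_{t<n}X_t\|P_{t+1}-P_t\|.$$
Since $X_t^2/o_t=\eta\|h_{t+1}\|^2X_t$, inequalities (13) and (14) and AM–GM bound the last term by
$$\frac{\Phi_n}{32L}+C\sum_{t<n}\big(b^t+\eta\|h_{t+1}\|^2\big)X_t.$$

(ii) By Cauchy–Schwarz and (14), the second contribution is at most $(2r_+/c)\Phi_n$.

(iii) By summation by parts, the third contribution equals
$$\eta o_1\langle h_1,\ell_1\rangle-\eta o_n\langle h_{n+1},\ell_n\rangle+\eta\sum_{t=2}^n\langle h_t,\ell_t+o_{t-1}\lambda\eta s_{t-1}\rangle.$$
By (1) and (12), this is at most $C+C\sqrt{X_n}$.

For large $c_0$ and small $c_1$, these bounds combine to give
$$\frac{\Phi_n}{8L}+\frac{r_-}4X_n\le C+C\sum_{t<n}\big(b^t+\eta\|h_{t+1}\|^2\big)X_t.$$
The coefficients of $X_t$ have a bounded sum by (12). The discrete Gronwall inequality gives $X_n\le C$, and then $\Phi_n\le C$. The first claim now follows from (13) and (14). ∎

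### D.3 An Energy Inequality

Put $C_0=2r_++G\kappa/(1-b)^2$. This constant does not depend on $c$.

**Lemma D.4.** *Suppose that $y_0=e_0=0$, that each pair $(D_t,e_{t-1})$ satisfies (11), and that*
$$y_t=y_{t-1}-\eta(P_tD_t+\lambda e_{t-1}+p_t+n_t),$$
$$\|y_t-e_t\|\le\frac{C_0}c\mathsf MD_t+\epsilon_t,\qquad\|p_t\|\le a_t\mathsf MD_t+\psi_t,$$
*where $\epsilon_t,\psi_t\ge0$ and $0\le a_t\le C$. Put*
$$\Gamma=\Big(\eta\sum_t\sqrt{\omega_t}\,\psi_t\Big)^2+\eta\sum_t\omega_t\epsilon_t^2.$$

*(a) If $n_t=0$ for all $t$, then $\max_t\|y_t\|^2+\|D\|_\eta^2\le Ce^{C\|a\|_\eta^2}\,\Gamma$.*

*(b) Suppose that $y$ is adapted, $a$ is predictable, and the $n_t$ are martingale differences with $\|n_t\|\le C$. For each $x>0$, with probability at least $1-e^{-x}$, the same bound holds with $\Gamma+\eta^2T(1+x)$ in place of $\Gamma$.*

*Proof.* Let $V_t=\langle y_t,y_t/P_t\rangle$, $A_t=\mathsf MD_t$ and $\epsilon_0=0$. We expand $V_t$ using the recursion. The change of metric satisfies
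$$\langle y_{t-1},y_{t-1}/P_t\rangle\le\Big(1+\frac{\|P_t-P_{t-1}\|}{r_-}\Big)V_{t-1}\le\Big(1+\frac1{2t}+Ct\|P_t-P_{t-1}\|^2\Big)V_{t-1}.$$
By (11) and $\mu\le L$,
$$\langle y_{t-1},D_t\rangle\ge\frac{\|D_t\|^2}{8L}-3\mu\|y_{t-1}\|^2-5L\|y_{t-1}-e_{t-1}\|^2.$$
By (3), $\|y_{t-1}-e_{t-1}\|^2\le8C_0^2A_t^2/c^2+2\epsilon_{t-1}^2$. The remaining terms, other than the one linear in $n_t$, satisfy
$$
\begin{aligned}
2\eta\lambda|\langle y_{t-1}/P_t,e_{t-1}\rangle|&\le C\eta\lambda(V_{t-1}+A_t^2+\epsilon_{t-1}^2),\\
2\eta|\langle y_{t-1}/P_t,p_t\rangle|&\le\frac{\eta A_t^2}{128L}+C\eta a_t^2V_{t-1}+C\eta\psi_t\sqrt{V_{t-1}},\\
\|y_t-y_{t-1}\|^2/r_-&\le C\eta^2(A_t^2+\lambda^2V_{t-1}+\epsilon_{t-1}^2+\psi_t^2+\|n_t\|^2).
\end{aligned}
$$
Choose $c_0$ so that $80LC_0^2/c_0^2\le1/(128L)$. For small $c_1$, the total coefficient of $A_t^2$ is then at most $\eta/(32L)$. With $\gamma_t=\eta(a_t^2+\mu+\lambda)+t\|P_t-P_{t-1}\|^2$, we get, for a constant $C_1$,
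$$
\begin{aligned}
V_t\le{}&\Big(1+\frac1{2t}+C_1\gamma_t\Big)V_{t-1}-\frac\eta{4L}\|D_t\|^2+\frac\eta{32L}A_t^2\\
&+C\eta\big(\psi_t\sqrt{V_{t-1}}+\epsilon_{t-1}^2+\eta\psi_t^2+\eta\|n_t\|^2\big)-2\eta\langle y_{t-1}/P_t,n_t\rangle.
\end{aligned}\tag{15}
$$

Define $w_t=\omega_t\exp(-C_1\sum_{s\le t}\gamma_s)$. These weights are nonincreasing, and $w_t(1+\frac1{2t}+C_1\gamma_t)\le w_{t-1}$ for $t\ge2$. By Lemma D.3,
$$e^{-C(1+\|a\|_\eta^2)}\le w_t\le\omega_t.$$
Multiply (15) by $w_t$, sum, and absorb the terms $A_t^2$ by (4). The quantity
$$Z=\max_t\Big(w_tV_t+\frac\eta{8L}\sum_{s\le t}w_s\|D_s\|^2\Big)$$
then satisfies
$$Z\le C\sqrt{\Gamma Z}+C\Gamma+C\eta^2\sum_t\omega_t\|n_t\|^2+\max_tM_t,$$
where $M_t=-2\eta\sum_{s\le t}w_s\langle y_{s-1}/P_s,n_s\rangle$.

In case (a), this gives $Z\le C\Gamma$. In case (b), $M$ is a martingale whose increments have predictable bounds $k_t=C\eta w_t\sqrt{V_{t-1}}$, and $\sum_tk_t^2\le C\eta^2TZ$. Apply (5) with $\vartheta$ a small constant multiple of $1/(\eta^2T)$. This gives $\max_tM_t\le Z/4+C\eta^2Tx$, and so $Z\le C\Gamma+C\eta^2T(1+x)$. The lower bound on $w_t$ completes both cases. ∎

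### D.4 Tracking the Reference Metric

Two identities put the algorithm into the form required by Lemma D.4. The first is a version of the auxiliary sequence for momentum methods (Ghadimi et al., 2015). The second is a corrector of the kind used in stochastic averaging (Kushner and Yin, 2003).

Write $\partial x_t=x_t-x_{t-1}$. Put $Q=\overline{R-P}$ and $q_t=Q_{t-1}/(1-\beta^t)$. For any sequence $x$,
$$P_t\hat x_t=P_tx_t-\frac\beta\alpha\partial(P\bar x)_t+E_t(x),\qquad\|E_t(x)\|\le\pi_t(\|\hat x_t\|+\|\hat x_{t-1}\|),\tag{16}$$
$$(R_t-P_t)\hat x_t=\frac1\alpha\partial(Q\hat x)_t-q_t(x_t-\hat x_{t-1}-\bar x_t).\tag{17}$$
For (16), use $\bar x_t=x_t-\frac\beta\alpha\partial\bar x_t$ and $\hat x_t-\bar x_t=\beta^t\hat x_t$. These give $E_t(x)=\frac\beta\alpha(\partial P_t)\bar x_{t-1}+\beta^tP_t\hat x_t$, and $\|\bar x_{t-1}\|\le\min(1,\alpha t)\|\hat x_{t-1}\|$ gives the bound. For (17), use $\partial Q_t=\alpha(R_t-P_t-Q_{t-1})$ and $\partial\hat x_t=\alpha_t(x_t-\hat x_{t-1})$.

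The sequence $q$ is predictable. Regularity gives $\|R_t-P_t\|\le2\kappa G$, and so $\|q_t\|\le2\kappa G$.

**Lemma D.5.** *For every $k$ and every $x>0$,*
$$\mathbb P_k\big(\mathcal G\cap\{\|q\|_\eta^2>Cc_1(1+x)\}\big)\le2e^{-x}.$$

*Proof.* Put $\xi_t=g_t^*-h_t$, $\chi_t=R_t^*-P_t$ and $\sigma_t=\|\hat\xi_t\|+\|\hat\chi_t\|$. The vector
$$X=\big(\sqrt{\eta\omega_t}\,\hat\xi_t,\ \sqrt{\eta\omega_t}\,\hat\chi_t\big)_{t\le T}$$
has mean zero under the unconditioned law. Changing $j_l$ changes $\xi_l$ by at most $2G$. By (6), it changes $\chi_s$ by at most $Cb^{s-l}$ for $s\ge l$. By (2), a unit change of $\xi_s$ or $\chi_s$ changes $X$ by a vector of squared norm at most
$$\eta\sum_{t\ge s}\omega_t\alpha_t^2\beta^{2(t-s)}\le C\eta\omega_s(\alpha+1/s).$$
So $X$ has bounded differences $k_l$ with $k_l^2\le C\eta\omega_l(\alpha+1/l)$. Their sum satisfies
$$v:=\sum_lk_l^2\le C(\eta^2T+\eta\sqrt T)\le Cc_1.$$

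Orthogonality of the Doob martingale increments gives $\mathbb E\|X\|\le\sqrt v$. McDiarmid's inequality gives $\mathbb P(\|X\|>\sqrt v+\sqrt{vx})\le e^{-2x}$. Replacing $j_k$ by $i$ changes $\|X\|$ by at most $\sqrt v$. Hence, with $\mathbb P_k$-probability at least $1-e^{-x}$,
$$\eta\sum_t\omega_t\sigma_t^2\le Cc_1(1+x).\tag{18}$$

Now put $e_t=\theta_t-u_t$, $D_t=g_t-g_t^*$ and $\delta_t=g_t-h_t=D_t+\xi_t$. Then
$$\partial e_t=-\eta\big[\lambda e_{t-1}+P_t\hat\delta_t+(R_t-P_t)\hat m_t\big].$$
By (6), $\|R_t-R_t^*\|\le\kappa\mathsf BD_t$. By (3),
$$\|Q_t\|\le\frac{\kappa\,\mathsf MD_t}{(1-b)^2}+\sigma_t,\qquad\|q_t\|\le C\mathsf MD_t+\sigma_{t-1}.\tag{19}$$
Define $y_t=e_t-\frac\beta cP_t\bar\delta_t+\frac1cQ_t\hat m_t$. By (16) and (17), $y$ satisfies the recursion of Lemma D.4 with
$$
\begin{aligned}
n_t&=(P_t\xi_t-q_t\nu_t)\mathbf 1\{t\ne k\},\\
p_t&=E_t(\delta)-q_t\big(\nabla F_S(\theta_{t-1})-\hat m_{t-1}-m_t\big)+(P_t\xi_t-q_t\nu_t)\mathbf 1\{t=k\}.
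\end{aligned}
$$
Under $\mathbb P_k$, the $n_t$ are bounded martingale differences. By (3), (19) and $\|m_t\|\le\|\hat m_{t-1}\|+\alpha G$, the other hypotheses hold with
$$a_t=C\big(\pi_t+\|\nabla F_S(\theta_{t-1})\|+\|\hat m_{t-1}\|+\alpha\big),$$
$$\epsilon_t=C\sigma_t,\qquad\psi_t=a_t(\sigma_t+\sigma_{t-1})+C\mathbf 1\{t=k\}.$$
The sequence $a$ is bounded and predictable.

On $\mathcal G$, Lemmas D.1 and D.3 give $\|a\|_\eta\le C$. If (18) also holds, Cauchy–Schwarz gives $\Gamma\le Cc_1(1+x)$. Outside one further event of probability at most $e^{-x}$, Lemma D.4(b) then gives $\|D\|_\eta^2\le Cc_1(1+x)$. The claim follows from (19), (4) and (18). ∎

### D.5 Proof of Theorem 4.8

Let $P,Q,q$ be as above for the run on $S$. Let $\mathcal G'$ be the event of Lemma D.2 for the run on $S'$. We now put
$$e_t=\theta_t-\theta_t',\qquad D_t=\nabla f(\theta_{t-1};z_{j_t})-\nabla f(\theta'_{t-1};z_{j_t}).$$
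Write $\delta_t=g_t-g_t'=D_t+\zeta_t$, so that $\|\zeta_t\|\le2G\,\mathbf 1\{j_t=i\}$. Then
$$\partial e_t=-\eta\big[\lambda e_{t-1}+P_t\hat\delta_t+(R_t-P_t)\hat\delta_t+(R_t-R_t')\hat m_t'\big].$$
Define $y_t=e_t-\frac\beta cP_t\bar\delta_t+\frac1cQ_t\hat\delta_t$. Since $\|Q_t\|_\infty\le(1-\beta^t)r_+$,
$$\|y_t-e_t\|\le\frac{2r_+}c\|\bar\delta_t\|.\tag{20}$$
By (16) and (17), the recursion of Lemma D.4 holds with $n_t=0$ and
$$p_t=P_t\zeta_t+E_t(\delta)-q_t(\delta_t-\hat\delta_{t-1}-\bar\delta_t)+(R_t-R_t')\hat m_t'.$$
By (3), (6) and (20), we may take
$$a_t=C(\pi_t+\|q_t\|+\|\hat m_t'\|),\qquad\epsilon_t=C\|\bar\zeta_t\|,\qquad\psi_t=C(\|\hat\zeta_t\|+\|\hat\zeta_{t-1}\|+\mathsf B\zeta_t).$$

Let $J=\sum_k\omega_k\mathbf 1\{j_k=i\}$. By (2), a draw of $i$ at time $k$ contributes at most
$$C\sqrt{\omega_k}\,\big(2+\log(T/k)\big)\le C\omega_k$$
to $\sum_t\sqrt{\omega_t}\psi_t$. It contributes at most $C\sqrt{\eta\alpha\omega_k}\le C\eta\omega_k$ to $(\eta\sum_t\omega_t\epsilon_t^2)^{1/2}$. The triangle inequality gives $\Gamma\le C\eta^2J^2$.

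We also have $\|\bar\delta_t\|\le\sqrt c\,\|D\|_\eta+2G\alpha J$. So Lemma D.4(a) and (20) give, on every sample path,
$$\max_t\|e_t\|\le C\eta J\exp\big(C\|q\|_\eta^2+C\|\hat m'\|_\eta^2\big).$$
In addition, $\|e_t\|\le2r_+G\eta T$ always holds. The runs coincide when $J=0$, and otherwise $J\ge1$. Therefore
$$\max_t\|e_t\|\le C\eta J\Lambda,\qquad\Lambda=\min\Big(T,\ \exp\big(C\|q\|_\eta^2+C\|\hat m'\|_\eta^2\big)\Big).$$

On $\mathcal G'$, Lemma D.1 gives $\|\hat m'\|_\eta\le C$. By Lemma D.2,
$$\mathbb E_k\Lambda\le T\cdot\frac2T+C\,\mathbb E_k\big[\mathbf 1_{\mathcal G}\,e^{C\|q\|_\eta^2}\big].$$
By Lemma D.5, on $\mathcal G$ the exponent exceeds $Cc_1(1+x)$ with probability at most $2e^{-x}$. This constant $C$ does not depend on $c_1$, so we may choose $c_1$ with $Cc_1\le1/2$. Then $\mathbb E_k\Lambda\le C$ for every $k$. Finally,
$$\mathbb E\max_t\|e_t\|\le\frac{C\eta}N\sum_{k=1}^T\omega_k\,\mathbb E_k\Lambda\le\frac{C\eta T}N.$$
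The Lipschitz property and Lemma 2.2 complete the proof. ∎

## Appendix E. Convergence Analysis and Optimality

**Proof of Theorem 5.1.** If $\eta T<1$, use $\|\nabla F_S\|\le G$. Otherwise, Lemmas D.1 and D.2 give
$$\eta\sum_{t=0}^{T-1}\mathbb E\|\nabla F_S(\theta_t)\|^2\le C\big(1+\mathbb E\|\hat\nu\|_\eta^2\big)\le C.\qquad∎$$

**Proof of Theorem 5.2.** The examples are the pairs $(j,y)\in[d]\times\{\pm1\}$, with loss $H_1(\theta_j-y)$, together with one null example of loss zero. Here $H_1$ is the Huber function of Appendix B, and $\theta_j$ denotes a coordinate.

Let $m=\lfloor N/d\rfloor\ge N/(2d)$. For $y\in\{\pm1\}^d$, let $S_y$ contain $m$ copies of each $(j,y_j)$, padded with null examples. Then
$$\|\nabla F_{S_y}(\theta)\|\ge\frac1{2d^{3/2}}\sum_j\min(1,|\theta_j-y_j|).$$
So the output $\theta=A(S_y)$ satisfies
$$\frac1d\sum_j\mathbb E\min(1,|\theta_j-y_j|)\le2\sqrt d\,\delta\le\frac18.$$

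The function $\varphi(x)=H_1(x+1)-H_1(x-1)$ is odd, $2$-Lipschitz and bounded by $2$, and $\varphi(1)=3/2$. Hence $y_j\varphi(x)\ge\frac32-4\min(1,|x-y_j|)$. It follows that
$$\frac1d\sum_j\mathbb E\big[y_j\varphi(A(S_y)_j)\big]\ge1\qquad\text{for every }y.$$
Averaging over $y$, we find a coordinate $j$ and sign vectors $y,y'$ that differ only at $j$, such that
$$\mathbb E\varphi(A(S_y)_j)-\mathbb E\varphi(A(S_{y'})_j)\ge2.$$
The two datasets differ in $m$ entries, and $\varphi(\theta_j)$ is a difference of two losses. Uniform stability therefore bounds the left side by $2m\epsilon$. Thus $\epsilon\ge1/m\ge d/N$. ∎
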